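# Robust 'Less Than One'-Shot Learning: How Many Classes Can One Noisy Sample Teach?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels let a nearest-neighbor classifier separate any number of classes with two samples, provided the labels are arbitrarily precise. We determine how much of this saving survives noise. Consider $N$ well-separated classes in $[0,1]^d$. Suppose that label entries may be wrong by order $\gamma\ge 1/N$, and that samples may move by a small fixed fraction of the class spacing. We prove that the soft-label k-Nearest Neighbors classifier needs $\Theta(N\gamma^{1/3})$ samples to learn 99% of the classes when $d=1$, and $\Theta(N\gamma^{1-1/d})$ samples when $d\ge2$. The lower bound covers all positions, labels and values of $k$. The matching constructions work for every such arrangement of classes. From dimension three on, our construction uses a new mechanism, which recognizes a class by the samples at the outer edge of its neighborhood. From dimension four on, we show that every optimal classifier must use $k=\Theta(\gamma^{-1/d})$ neighbors.

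## 1 Introduction

A classifier that stores hard-labeled samples needs at least one for every class. Sucholutsky and Schonlau (2020) showed that soft labels remove this barrier, and named the resulting setting 'less than one'-shot (LO-shot) learning. Their main theorem says that two prototypes suffice for a distance-weighted soft-label k-Nearest Neighbors classifier (SLaPkNN) to separate any number $N$ of classes.

This result spends precision to save samples. With the labels in that theorem, an interior class never leads its nearest rival by more than about $1.5N^{-3}$. With a thousand classes, an error in the ninth decimal place can erase a class. Sucholutsky and Schonlau examined perturbations of labels and positions by plotting the confidence of the classifier, and suggested that careful design could make LO-shot learning partly robust. They also asked for an algorithm that generates optimized prototypes. Both issues come down to one question: at a given level of noise, how many classes can one sample teach?

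We answer this question up to constant factors in every fixed dimension. At noise level $\gamma$, the answer is $\gamma^{-1/3}$ on the line and $\gamma^{-(1-1/d)}$ in dimension $d\ge2$.

There are two ways to teach many classes per sample. A sailor at night can estimate the ship's position from the relative brightness of a few nearby lamps. The sailor can also look along several lit piers and note the last lamp still in sight on each. The first method is interpolation, the mechanism behind the two-prototype theorem. We extend it to $d$ dimensions, where it teaches $\gamma^{-d/(d+2)}$ classes per sample. This is optimal on the line and in the plane. The second method reads the position from the identities of the most distant of the $k$ neighbors. It is polynomially better from dimension three on, and we prove that no arrangement of prototypes improves on it.

Section 2 reviews earlier work. Section 3 gives the two constructions, the lower bound and their consequences. Section 4 lists what remains open.

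## 2 Related Work

Dataset distillation (T. Wang et al. 2018) replaces a training set by a few synthetic samples. Learning the labels as well can bring their number below the number of classes (Sucholutsky and Schonlau 2019). The storage cost of soft labels has since prompted work on quantizing them (Abbasi et al. 2026), which makes label precision a practical concern.

The closest earlier work is that of Sucholutsky and Schonlau (2020). We use their classifier, which is based on the weights of Shepard (1968), and a normalized form of their confidence measure. Sucholutsky et al. (2021) generate prototypes by covering the class centroids with lines and placing two prototypes on each line. Singh, Shutova, and Yannakoudakis (2022) adapt that approach to few-shot learning of new tasks. To our knowledge, no earlier work bounds the number of soft-label prototypes required under noise, or proves a generation method optimal in that setting.

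A related trade-off between dimension and margin has been studied for retrieval (Weller et al. 2025; Z. Wang et al. 2026). There the embedding vectors can be chosen freely. Here they must arise from nearest neighbors in $\mathbb R^d$, and this constraint determines the exponents.

Our proofs borrow three ideas. Using a normalized weight vector as a label is the spherical scoring rule (see Gneiting and Raftery 2007). Lemma 9 adapts the square-root law for approximating convex sets by polytopes (Dudley 1974; Bronshtein and Ivanov 1975). The monotonicity of the centroid of the $k$ nearest neighbors is familiar from $k$-set polytopes (Edelsbrunner, Valtr, and Welzl 1997) and from the distance to a measure (Chazal, Cohen-Steiner, and Mérigot 2011).

We quote one result without proof. For $M$ points in general position in the plane, the order-$k$ Voronoi diagram has $O(kM)$ cells (Lee 1982). These cells are the convex regions on which the set of $k$ nearest points is constant.

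## 3 Robust 'Less Than One'-Shot Learning

We give the constructions first and then show that they are optimal. The proofs are in the appendix.

### Definitions

**Definition 1.** A **prototype system** consists of positions $X_1,\dots,X_M\in\mathbb R^d$, probability vectors $Y_i=(Y_{ij})_j$ over the classes, and an integer $1\le k\le M$. For a point $x$ that is not a prototype, put $r_i(x)=|x-X_i|$, and let $r_{(1)}(x)\le\dots\le r_{(M)}(x)$ be these distances in order. Let $S(x)$ index the $k$ nearest prototypes, with ties broken by index. The **weight vector** $u(x)$ has entries $1/r_i(x)$ for $i\in S(x)$ and zero elsewhere. Write $Z(x)=\|u(x)\|_1$. **SLaPkNN** predicts the class $j$ that maximizes
$$p_j(x)=\frac1{Z(x)}\sum_i u_i(x)Y_{ij}.$$

**Definition 2.** The **confidence** in class $j$ at $x$ is $\min_{l\ne j}\,(p_j(x)-p_l(x))$. Class $j$ is **$(\gamma,\eta)$-learned at $x$** if this confidence is at least $\gamma$ whenever each prototype is moved by at most $\eta$, to a position other than $x$.

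Confidence measures tolerance to label noise exactly. At confidence $\gamma$, the prediction survives every change of less than $\gamma/2$ per label entry, while a change of $\gamma/2$ can produce a tie. Position noise includes noise in the test point, since all prototypes can be translated together. In particular, a class that is $(\gamma,\eta)$-learned at $x$ is $(\gamma,\eta/2)$-learned at every point within $\eta/2$ of $x$.

**Definition 3.** For $0<\alpha\le1$, an **$\alpha$-separated task** is a set of $N\ge2$ class centers $x_1,\dots,x_N\in[0,1]^d$ with pairwise distances at least $\alpha N^{-1/d}$.

We take $\eta=\beta N^{-1/d}$ for a small constant $\beta$. This is the order of position noise that 1NN tolerates with a hard-label prototype at each center. Throughout, $0<\gamma\le1$, and $\tau\in(0,1/2]$ is the fraction of classes that may be left unlearned.

### Lattice Prototypes and SLaPkNN with Constant k

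Our first method places the prototypes on a cubic lattice. It labels each class by the normalized weight vector at its center.

**Theorem 1 (Learning by Interpolation).** *For all $d\ge1$, $\alpha$ and $\tau$, there are $\beta,C>0$ with the following property. For every $\alpha$-separated task and every $\gamma$, some system with $k\le C$ and*
$$M\le C\left(1+N\gamma^{d/(d+2)}\right)$$
*$(\gamma,\beta N^{-1/d})$-learns at least $(1-\tau)N$ classes at their centers.*

To see where the exponent comes from, let $\ell$ be the ratio of class spacing to lattice spacing. A class beats its neighbors by a second-order amount $\ell^2$. Each prototype divides its label among $\ell^{-d}$ classes, so the confidence is of order $\ell^{d+2}$.

### Wire Prototypes and SLaPkNN with Growing k

Our second method strings the prototypes along parallel lines, which we call wires. Take the wires one unit apart, and space the prototypes on each wire at a fraction of the class spacing $\ell$. For $k$ of order $1/\ell$, the neighbors of a point form a bounded number of runs along the wires. The ends of these runs identify the class, so we call them its *signature*.

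Each signature prototype has relative weight of order $\ell$, and belongs to only $O(\ell^{1-d})$ signatures. The confidence is therefore of order $\ell^d$, using $N\ell^{d-1}$ prototypes.

**Theorem 2 (Learning from the Farthest Neighbors).** *For all $d\ge2$, $\alpha$ and $\tau$, there are $\beta,C>0$ with the following property. For every $\alpha$-separated task and every $\gamma\ge1/N$, some system with*
$$M\le CN\gamma^{1-1/d}$$
*$(\gamma,\beta N^{-1/d})$-learns at least $(1-\tau)N$ classes at their centers.*

In both methods the positions depend on the centers only through a single translation. The labels are given by explicit formulas, so no training is needed.

### Lower Bounds

Other systems could cluster their prototypes at many scales, put them far from the data, or combine the two mechanisms. None of this helps.

**Theorem 3 (The Cost of Robustness).** *For all $d\ge1$ and $0<\beta\le1$, there is $c>0$ with the following property. Suppose a system with $M$ prototypes $(\gamma,\beta N^{-1/d})$-learns $N$ different classes, each at some point of $[0,1]^d$. Then*
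$$M\ge cN\gamma^{1/3}\quad\text{if }d=1,\qquad M\ge cN\gamma^{1-1/d}\quad\text{if }d\ge2 .$$

The difficulty is that the classifier jumps whenever its neighbor set changes. In dimension three and above, counting these sets is a form of the $k$-set problem (see Dey 1998). We avoid the count by finding a long segment on which a small movement of the prototypes undoes every change of neighbor set.

**Theorem 4 (Main Theorem).** *Fix $d$, $\alpha$, $\tau$ and any sufficiently small $\beta>0$. Given an $\alpha$-separated task, let $M^\ast$ be the least number of prototypes that $(\gamma,\beta N^{-1/d})$-learn at least $(1-\tau)N$ classes at their centers. The minimum is over all positions, labels and values of $k$. Then*
$$M^\ast=\begin{cases}\Theta\left(1+N\gamma^{1/3}\right)&\text{if } d=1,\\[2pt] \Theta\left(1+N\gamma^{1/2}\right)&\text{if } d=2,\\[2pt] \Theta\left(N\gamma^{1-1/d}\right)&\text{if } d\ge3\text{ and }\gamma\ge1/N.\end{cases}$$
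*The implied constants depend only on $d,\alpha,\tau,\beta$.*

In particular, on the line a bounded number of prototypes can do no better than the order $N^{-3}$ of the original two-prototype labels.

### Other Results

The growing neighborhoods of Theorem 2 cannot be avoided.

**Corollary 5 (The Optimal k).** *Let $d\ge4$ and fix $K$. If a system as in Theorem 3 has $M\le KN\gamma^{1-1/d}$, and $\gamma$ is sufficiently small, then $k=\Theta(\gamma^{-1/d})$.*

The exponent depends on the dimension of the data, and not on that of the feature space.

**Corollary 6.** *For $d\ge3$, Theorem 4 still holds if the cube lies in a $d$-dimensional flat of $\mathbb R^D$ and prototypes may be placed and moved anywhere in $\mathbb R^D$. The constants do not depend on $D$. For every $d$, Theorem 4 also holds if labels may have negative entries, subject to $\|Y_i\|_1\le1$.*

As $d$ grows, the exponent $1-1/d$ approaches a limit that applies to other learners too. Call a deterministic learning algorithm *symmetric* if permuting the classes in the labels permutes its output scores in the same way.

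**Proposition 7.** *Suppose a symmetric algorithm is trained on $M$ samples with probabilistic labels. Suppose each of $N$ classes has a test point at which it has the strictly largest score under every change of less than $\gamma/2$ per label entry. Then $M\ge\gamma(N-1)$.*

Position noise cannot be dropped from Theorem 3. In $\mathbb R^3$, take $m$ prototypes $(s,0,1)$ and $m$ prototypes $(0,t,-1)$, with $s,t\in[0,1]$ and $k=2$. Create a class for each pair $(s,t)$, and let each prototype divide its label equally among its $m$ classes. At $(s,t,(t^2-s^2)/4)$, the two prototypes of class $(s,t)$ are the nearest and are equidistant. The confidence there is $\gamma=1/(2m)$, so $M=4\gamma N$.

### Case Study: Noise the Size of an Average Label Entry

The average entry of a label is $1/N$. Suppose that errors are of this order, so $\gamma=1/N$. Up to constant factors, the numbers of prototypes are as follows.

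| Dimension | Hard labels | Lattice | Wires | Optimum |
|---|---|---|---|---|
| 1 | $N$ | $N^{2/3}$ | n/a | $N^{2/3}$ |
| 2 | $N$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |
| 3 | $N$ | $N^{2/5}$ | $N^{1/3}$ | $N^{1/3}$ |
| $d\ge4$ | $N$ | $N^{2/(d+2)}$ | $N^{1/d}$ | $N^{1/d}$ |

A constant number of samples no longer suffices, but the number of samples per class still tends to zero. The two methods tie in the plane, so planar examples cannot reveal the advantage of the second.

## 4 Conclusion

We have determined how many soft-label prototypes SLaPkNN needs when labels and positions are noisy, and given generation methods that attain this number. LO-shot learning remains possible under noise, and the saving is a precise power of the noise level.

The result has limits. Our constants depend on $d$, and the constructions give up an arbitrarily small fixed fraction of the classes. For $d\ge3$ and $\gamma$ far below $1/N$, our bounds need not match. We treat worst-case noise, and independent label errors may lead to different exponents because they average out over large neighborhoods. Finally, Proposition 7 is our only result that applies to other learners. Finding the corresponding law for trained neural networks is a natural next problem.

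## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Numbered constants stay fixed. We write $f\asymp g$ if $cg\le f\le Cg$. Constants depend only on $d,\tau$ in A.1–A.3, and only on $d,\beta$ in A.4. Unmarked norms are Euclidean.

### A.1 Setup for Both Constructions

Let $\ell\le\ell_0$, where $\ell_0\le1$ is a sufficiently small constant. Dilate the task by $A=\ell N^{1/d}/\alpha$. The centers are then $\ell$-separated in a cube of side $A$. Position noise $c\ell$ in these units is noise $c\alpha N^{-1/d}$ in the original ones.

Each construction specifies a $\mathbb Z^d$-periodic set of *good* points whose complement has density at most $\tau$. By averaging over translations, we can translate the task so that at least $(1-\tau)N$ centers are good.

We choose a nonnegative vector $W_j\in\mathbb R^M$ for each good center, and set $W_j=0$ for the others. If $\sum_j(W_j)_i\le P$ for all $i$, then
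$$Y_{ij}=\frac{(W_j)_i}{P}+\frac1N\Big(1-\frac1P\sum_l(W_l)_i\Big)$$
defines probabilistic labels. Let $u'$ be the weight vector at $x_j$ after the prototypes have moved. The confidence in class $j$ at $x_j$ is then
$$\min_{l\ne j}\frac{\langle W_j-W_l,\,u'\rangle}{P\,\|u'\|_1}.\tag{1}$$

At the end we take $\ell$ to be a constant times a power of $\gamma$. If that value exceeds $\ell_0$, then $\gamma$ is bounded below by a constant. In that case $N$ hard-label prototypes with $k=1$ prove the theorem.

### A.2 Proof of Theorem 1

Let $k$ be the largest number of points of $\mathbb Z^d$ in a closed ball of radius $\sqrt d+1$. Use as prototypes all lattice points within a constant distance of the cube. Take this distance large enough to include the $k+1$ nearest lattice points of every point in the cube.

Call $x$ good if its distances to the lattice satisfy $r_{(1)}\ge\kappa$ and $r_{(k+1)}-r_{(k)}\ge\kappa$. Ties occur only on a null set, so a small $\kappa>0$ gives the required density. For good $x$, put $\hat u(x)=u(x)/\|u(x)\|$. We have $\|u(x)\|\asymp1$, and the nonzero entries of $\hat u(x)$ lie in $[c,1]$.

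We claim that good points in the cube satisfy
$$\|\hat u(x)-\hat u(x')\|\ge c\min(1,|x-x'|).\tag{2}$$
This is immediate if $S(x)\ne S(x')$. Otherwise, let $v$ be a lattice point nearest to $x$. The common neighbor set contains $v$ and all $v\pm e_i$. For a neighbor $z$, put $q_z=\hat u_z(x)^{-2}=\|u(x)\|^2|x-z|^2$. Then
$$(x-v)_i=\frac{q_{v-e_i}-q_{v+e_i}}{2\,(q_{v-e_i}+q_{v+e_i}-2q_v)} .$$
The same formula, with the same $v$, recovers $x'$ from $\hat u(x')$. The numerators are bounded, the denominators equal $4\|u\|^2\ge c$, and each $q_z$ is Lipschitz in $\hat u_z\in[c,1]$. This proves (2).

Set $W_j=\hat u(x_j)$ for good centers, and move the prototypes by at most $\eta<\kappa/2$. The neighbor set of a good $x_j$ is unchanged, and $\|u'-u(x_j)\|\le C\eta$. For another good center $x_l$, put $\Delta=\|W_j-W_l\|$. By (2), $\Delta\ge c\ell$. Since $W_j$ and $W_l$ are unit vectors,
$$\langle W_j-W_l,u'\rangle\ge\tfrac12\|u(x_j)\|\Delta^2-C\eta\Delta\ge c\ell^2,$$
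provided $\eta$ is a small enough multiple of $\ell$. If $W_l=0$, the left side is at least a constant.

Each prototype is a neighbor of at most $C\ell^{-d}$ centers, so we can take $P=C\ell^{-d}$. By (1), the confidence is at least $c\ell^{d+2}$. Choose $\ell=C\gamma^{1/(d+2)}$. Then $M\le C(1+A)^d\le C(1+\alpha^{-d}N\gamma^{d/(d+2)})$. ∎

### A.3 Proof of Theorem 2

**Balls of equal wire length.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. The wires are the lines $\mathbb R\times\{v\}$ with $v\in\mathbb Z^{d-1}$. Let $\Lambda$ denote the total length of wire in a set. For a closed ball,
$$\Lambda(B(x,s))=2\sum_v\sqrt{(s^2-|y-v|^2)_+}.$$
This is continuous and unbounded in $s$, and strictly increasing once positive.

Fix $\Lambda_0>\sup_x\Lambda(B(x,\sqrt d))$. Define $s(y)>\sqrt d$ and $B_x=B(x,s(y))$ by requiring $\Lambda(B_x)=\Lambda_0$. The function $s$ is periodic. It is 1-Lipschitz because $B(x,s)\subset B(x',s+|x-x'|)$, and hence it is bounded. So $B_x$ meets at most $C$ wires, in chords $[t-h_v,t+h_v]$ with $h_v(y)=\sqrt{s(y)^2-|y-v|^2}$.

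For each $v$, the set $\{y:|y-v|=s(y)\}$ is the $\Lambda_0$-level set of the function $y\mapsto\Lambda(B((0,y),|y-v|))$. This function does not depend on $\Lambda_0$, and at most countably many of its level sets have positive measure. We may therefore choose $\Lambda_0$ so that all these sets are null.

Call $x$ good if, for every $v$,
$$|y-v|\ge\kappa\quad\text{and}\quad\big||y-v|-s(y)\big|\ge\kappa .$$
A small $\kappa\in(0,1)$ gives the required density. At a good point, every chord has $h_v\ge\kappa$. Differentiating the half-length of a chord with respect to the radius gives the following fact.

**(T)** If $x$ is good and the radius of $B_x$ changes by $\sigma\le\kappa/2$, the ball meets the same wires, and each chord endpoint moves by between $\sigma$ and $C\sigma$.

**The chords determine the center.** We claim that, for all $x,x'$,
$$\Lambda(B_x\triangle B_{x'})\ge c\min(1,|x-x'|).\tag{3}$$
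Call the left side $\Delta$, and assume $\Delta<1$. Each corner $v$ of the lattice cell containing $y$ has $h_v(y)\ge1$. On that wire the two chords must overlap, so their corresponding endpoints differ by at most $\Delta$. Hence $|t-t'|\le\Delta$ and $|h_v(y)^2-h_v(y')^2|\le C\Delta$. But $h_v(y)^2-h_v(y')^2$ equals $2\langle y-y',v\rangle$ plus a term independent of $v$. Comparing adjacent corners gives $|y-y'|\le C\Delta$, which proves (3).

For a small constant $c_1$, this has the following consequence.

**(E)** If $x'$ is good and $|x-x'|\ge\ell$, some chord endpoint of $B_x$ lies outside $B(x',s(y')+c_1\ell)$.

Indeed, otherwise that ball would contain every chord of $B_x$. Since $B_x$ and $B_{x'}$ contain equal lengths of wire, (T) would give
$$\Lambda(B_x\triangle B_{x'})=2\Lambda(B_x\setminus B_{x'})\le Cc_1\ell.$$
This contradicts (3) when $c_1$ is small.

**Prototypes and signatures.** Place prototypes at spacing $b=c_2\ell$ along the wires, keeping those within distance $\max s+2$ of the cube. Put $k=\lfloor\Lambda_0/b\rfloor$, and allow position noise $\eta=b$. Each ball under consideration contains $\Lambda/b+O(1)$ prototypes, where $\Lambda$ is its wire length. By (T), $|r_{(k)}(x_j)-s(y_j)|\le Cb$ at a good center $x_j=(t_j,y_j)$.

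Moving the prototypes changes each distance, and hence $r_{(k)}$, by at most $b$. So the following holds for a constant $C_1$ independent of $c_2$.

**(N)** The perturbed neighbor set $S'$ of $x_j$ contains every prototype originally within distance $s(y_j)-C_1b$. It contains none originally beyond distance $s(y_j)+C_1b$.

For each chord endpoint of $B_{x_j}$, choose a prototype in $B(x_j,s(y_j)-C_1b)$ within distance $C_2b$ of that endpoint. By (T), this is possible with $C_2$ independent of $c_2$. These prototypes form the signature $T_j$, and $1\le|T_j|\le C$.

Now fix $c_2$ with $(C_1+C_2)c_2\le c_1$. Then $k\asymp1/\ell$. By (E) and (N),
$$T_j\subset S',\qquad T_l\not\subset S'\quad\text{for every other good center }x_l.\tag{4}$$

**Labels.** Let $w_j$ have entries $1/|x_j-X_i|$ for $X_i\in B_{x_j}$ and zero elsewhere. It has $\asymp k$ nonzero entries, all of order 1. By (N) and (T), the supports of $u'$ and $w_j$ differ in at most $C$ places. Their common entries differ by at most $Cb$ each. Thus
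$$\|u'-w_j\|_1\le C,\qquad\|u'\|_1\le Ck .$$
Define
$$U_j=\frac{w_j}{\sqrt k\,\|w_j\|},\qquad (V_j)_i=\frac{|x_j-X_i|}{|T_j|}\,\mathbf 1[i\in T_j],\qquad W_j=C_3U_j+V_j,$$
with $C_3$ chosen below. The term $V_j$ separates nearby classes, and $U_j$ suppresses distant ones.

Let $x_l$ be another good center, and put $\xi=\min(1,|x_j-x_l|)$. By (3), at least $ck\xi-C$ prototypes lie in exactly one of $B_{x_j}$ and $B_{x_l}$. Therefore
$$\langle U_j-U_l,w_j\rangle=\frac{\|w_j\|}{2\sqrt k}\left\|\frac{w_j}{\|w_j\|}-\frac{w_l}{\|w_l\|}\right\|^2\ge c\xi-C\ell .$$
The entries of $U_j$ and $U_l$ are at most $C/k$. Replacing $w_j$ by $u'$ therefore costs at most $C\ell$, and
$$\langle U_j-U_l,u'\rangle\ge c\xi-C\ell.\tag{5}$$

Since $T_j\subset S'$, we have $\langle V_j,u'\rangle\ge1-C\ell$. Every moved prototype $X_i'$ is at distance at least $\kappa/2$ from $x_j$. For $i\in T_l$, it follows that
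$$\frac{|x_l-X_i|}{|x_j-X_i'|}\le1+C\xi+C\ell .$$
Here we use the triangle inequality if $\xi<1$, and the bound $|x_l-X_i|\le\max s$ if $\xi=1$. By (4), at least one member of $T_l$ has weight zero. Hence $\langle V_l,u'\rangle\le(1-1/|T_l|)(1+C\xi+C\ell)$, and
$$\langle V_j-V_l,u'\rangle\ge c-C\xi-C\ell.\tag{6}$$

Choose $C_3$ so that the $\xi$ term from (5) outweighs the one in (6). Then choose $\ell_0$ small. We obtain $\langle W_j-W_l,u'\rangle\ge c$. This also holds if $W_l=0$, because $\langle V_j,u'\rangle\ge1-C\ell$.

**The label budget.** Fix a prototype $(t_0,v)$. It lies in $B_{x_j}$ for at most $C\ell^{-d}$ centers. So the terms $C_3U_j$ contribute at most $C\ell^{1-d}$ to its total.

If it belongs to $T_j$, then $|y_j-v|\le\max s$, and $t_j$ is within $C\ell$ of $t_0\pm h_v(y_j)$. Cover the possible values of $y_j$ by $C\ell^{1-d}$ cubes of side $\ell$. Among such centers over one cube, $h_v^2$ varies by at most $C\ell$. So does $h_v$, since $h_v\ge\kappa$. These centers therefore lie in two sets of diameter $C\ell$, and there are at most $C$ of them. The entries of $V_j$ are bounded, so we can take $P=C\ell^{1-d}$.

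By (1), the confidence is at least $c\ell^{d-1}/k\ge c_3\ell^d$, where we may assume $c_3\le1$. Choose $\ell=(\gamma/c_3)^{1/d}$. Since $\gamma\ge1/N$, we have $A\ge1$. Hence $M\le CA^d/b\le C\alpha^{-d}N\gamma^{1-1/d}$. ∎

### A.4 Proof of Theorem 3

After halving $\beta$ and moving the prototypes slightly, we may assume that they are distinct and in general position. Put
$$\eta=\beta N^{-1/d},\qquad n=N/M,\qquad \delta=\gamma n/2,\qquad \rho=M^{-1/d}.$$
Since $\gamma\le1$, we may assume that $n$ exceeds any given constant. We must show that
$$\delta\le Cn^{-2}\quad\text{if }d=1,\qquad\delta\le Cn^{-1/(d-1)}\quad\text{if }d\ge2.\tag{7}$$

The labels have total mass $M$. So at least $N/2$ of the learned classes satisfy $\sum_i|Y_{ij}|\le2/n$. Call these classes *light*, and put $y_{ij}=nY_{ij}/2$. Then $\sum_i|y_{ij}|\le1$ for every light class.

Each light class is $(\gamma,\eta/2)$-learned throughout an open ball of radius $\eta/2$. These balls are disjoint and lie in $Q=[-1,2]^d$. Their union $E_0$ has volume at least a constant $v_0>0$.

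**Lemma 8.** *There are a length $R\asymp(k/M)^{1/d}$, with $3/R$ an integer, and a set $E\subset E_0$ of volume at least $v_0/2$, such that every $x\in E$ satisfies*
$$r_{(k)}(x)\ge2R,\qquad r_{(1)}(x)\ge c\rho,\qquad Z(x)\,r_{(1)}(x)^2\ge c\lambda .$$
*Here $\lambda=\rho$ if $d=1$, and $\lambda=R$ if $d\ge2$.*

*Proof.* Tile $Q$ by cubes of side $R$. Let $m_T$ count the prototypes within distance $2R$ of the tile $T$, so that $\sum_Tm_T\le CM$. The tiles with $m_T\ge k$ have total volume at most $CMR^d/k$. This is at most $v_0/4$ if $R$ is a small enough multiple of $(k/M)^{1/d}$. Discard these tiles. The first inequality holds on the others.

In each remaining tile with $m_T\ge1$, discard the points within $c_4Rm_T^{-1/d}$ of one of its $m_T$ prototypes. For small $c_4$, this removes total volume at most $v_0/4$. Let $E$ be what remains of $E_0$. On $E$,
$$r_{(1)}\ge c_4R\max(1,m_T)^{-1/d}\ge c_4Rk^{-1/d}\ge c\rho.$$

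We always have $Zr_{(1)}^2\ge r_{(1)}$. This gives the third inequality if $d=1$ or $m_T=0$. Otherwise $1\le m_T<k$, so $Z\ge m_T/((2+\sqrt d)R)$. Then $Zr_{(1)}^2\ge cRm_T^{1-2/d}\ge cR$. ∎

Put $a=\operatorname{vol}(E)/(2\cdot3^d)$, which is bounded below by a constant. Call a segment $I$ *rich* if $E$ occupies at least a fraction $a$ of its length. Call it *frozen* if there is $x_0\in I\cap E$ such that
$$r_i(x)-r_{i'}(x)<\eta/2\qquad\text{for all }x\in I,\ i\in S(x_0),\ i'\notin S(x_0).$$

**Lemma 9.** *Let $I$ be a rich segment of length $L$, where $2\eta/a\le L\le\frac14\inf_E r_{(1)}$. Then*
$$\delta\le\frac{C\eta^2}{L\lambda}+\frac Ck .$$
*If $I$ is frozen, the term $C/k$ can be omitted.*

*Proof.* Choose $x_0\in I\cap E$, using the point from the definition if $I$ is frozen. Write $S=S(x_0)$, $Z_0=Z(x_0)$ and $r=r_{(1)}(x_0)$. On $I$, every ratio $r_i(x)/r_i(x_0)$ lies in $[3/4,5/4]$. For light $j$, put
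$$g_j(x)=\sum_{i\in S}\frac{y_{ij}}{r_i(x)} .$$
Along $I$ we have $|g_j'|\le4/r^2$ and $|g_j''|\le H:=16/r^3$.

Let $x\in I\cap E$ lie in the ball of class $j$, and let $l\ne j$ be light. We claim that
$$g_j(x)-g_l(x)\ge\delta'Z_0,\tag{8}$$
where $\delta'=\frac45\delta$ if $I$ is frozen, and $\delta'=\frac45\delta-\frac8{3k}$ in general.

If $I$ is frozen, push every prototype outside $S$ away from $x$ by $\eta/2$. The neighbor set becomes $S$, and its members have not moved. Their total weight is at least $\frac45Z_0$. Class $j$ still has confidence at least $\gamma$, which gives (8).

In general, the same reasoning without any movement gives the bound $\frac45\delta Z_0$ for the sums over $S(x)$. Every $i\in S\triangle S(x)$ has $r_i(x)\ge\frac34r_{(k)}(x_0)$, so $1/r_i(x)\le4Z_0/(3k)$. Since the classes are light, replacing $S(x)$ by $S$ changes each of the two sums by at most $4Z_0/(3k)$. This proves (8).

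We may assume $\delta'>0$. Each ball covers length at most $\eta$ of $I$. So $I\cap E$ contains points $t_1<\dots<t_m$ from $m\ge aL/\eta\ge2$ different balls, where $I$ is parametrized by length. Number their classes $1,\dots,m$, and put $\Delta_j=t_{j+1}-t_j$. Add (8) at $t_j$ and at $t_{j+1}$, and apply Taylor's theorem:
$$2\delta'Z_0\le\big[g_{j+1}(t_{j+1})-g_{j+1}(t_j)\big]-\big[g_j(t_{j+1})-g_j(t_j)\big]\le\big(g_{j+1}'(t_{j+1})-g_j'(t_j)\big)\Delta_j+H\Delta_j^2 .$$
Divide by $\Delta_j$ and sum over $j$. The derivatives telescope, and $\sum_j1/\Delta_j\ge(m-1)^2/L$. Therefore
$$\frac{2\delta'Z_0(m-1)^2}{L}\le\frac8{r^2}+HL\le\frac{12}{r^2}.$$
Since $m-1\ge aL/(2\eta)$ and $Z_0r^2\ge c\lambda$, the lemma follows. ∎

**Large $k$.** By Fubini's theorem, there is a rich segment whose length is a small constant multiple of $\rho$. Lemma 9 applies because $n$ is large. Since $\lambda\ge c\rho$, it gives, for every $k$,
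$$\delta\le Cn^{-2/d}+C/k.\tag{9}$$
For $d\ge2$ we have $2/d\ge1/(d-1)$. So (9) proves (7) whenever $k^{d-1}\ge c_5n$, for any fixed $c_5>0$.

From now on assume $k^{d-1}<c_5n$, which is automatic for $d=1$ and large $n$. We have
$$\frac{R}{k\eta}\asymp\Big(\frac{n}{k^{d-1}}\Big)^{1/d}.$$
By choosing $c_5$ small, we can make $R/k$ exceed any given constant multiple of $\eta$. Also $R/k\le C\rho$. These two facts ensure that the lengths chosen below satisfy the hypothesis of Lemma 9.

**Small $k$, with $d\le2$.** Let $L=c_6R/k$, with $c_6$ small. We cut the order-$k$ Voronoi cells, intersected with $Q$, into segments of length $L$.

If $d=1$, there are at most $M$ cells, each an interval. The leftover pieces have total length at most $ML\le Cc_6$.

If $d=2$, there are at most $CkM$ convex cells, by Lee's theorem. A planar convex set of area $V$ has minimal width at most $\sqrt{2V}$, because its area is at least half its diameter times its width perpendicular to that diameter. Slice each cell into chords parallel to its narrowest enclosing strip, and cut each chord into segments of length $L$. The leftover area in the cell is at most $L\sqrt{2V}$. By the Cauchy–Schwarz inequality, the total leftover area is at most $CL\sqrt{kM}\le Cc_6$.

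For small $c_6$, the segments therefore cover at least half of $E$, so some segment through the interior of a cell is rich. It is frozen, because it lies in one cell. Lemma 9 gives $\delta\le C\eta^2k/(R\lambda)$. This is $O(n^{-2})$ for $d=1$ and $O(n^{-1})$ for $d=2$, as required.

**Small $k$, with $d\ge3$.** By Fubini's theorem, there is a segment $J$ of length $R$, parallel to $e_1$, of which $E$ occupies a fraction at least $2a$. Pick $x^\ast\in J\cap E$, and put $r^\ast=r_{(k)}(x^\ast)\ge2R$. Since $r_{(k)}$ is 1-Lipschitz, it lies in $[r^\ast/2,3r^\ast/2]$ on $J$. So all neighbors of points of $J$ are within $2r^\ast$ of $x^\ast$.

For sets $S$ of size $k$, define
$$\Sigma_S(x)=\sum_{i\in S}r_i(x)^2,\qquad\mu(x)=\sum_{i\in S(x)}\langle X_i,e_1\rangle .$$
The set $S(x)$ minimizes $\Sigma_S(x)$. For $x=x_0+te_1$, expanding the squares gives
$$\big[\Sigma_{S(x_0)}(x)-\Sigma_{S(x)}(x)\big]+\big[\Sigma_{S(x)}(x_0)-\Sigma_{S(x_0)}(x_0)\big]=2t\,\big(\mu(x)-\mu(x_0)\big).\tag{10}$$
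Both brackets are nonnegative, so $\mu$ is nondecreasing along $J$. Its total increase is at most $4kr^\ast$.

Cut $J$ into equal pieces of length $L$. At least $aR/L$ of them are rich. On one rich piece $I$, the increase of $\mu$ is therefore at most $4kr^\ast L/(aR)$.

Take $x_0\in I\cap E$ and $x\in I$. Let $i$ be the member of $S(x_0)$ farthest from $x$, and let $i'\notin S(x_0)$. Exchanging $i$ for $i'$ cannot bring $\Sigma$ below its minimum. Together with (10), this gives
$$r_i(x)^2-r_{i'}(x)^2\le\Sigma_{S(x_0)}(x)-\Sigma_{S(x)}(x)\le\frac{8kr^\ast L^2}{aR}.$$
Since $r_i(x)\ge r_{(k)}(x)\ge r^\ast/2$, we conclude that
$$r_i(x)-r_{i'}(x)\le\frac{16kL^2}{aR}.$$

Choose $L$ to be a small constant multiple of $\sqrt{\eta R/k}$, rounded down so that it divides $R$. Then $I$ is frozen, and Lemma 9 gives
$$\delta\le\frac{C\eta^2}{LR}\le C\sqrt k\,\Big(\frac\eta R\Big)^{3/2}\le Cn^{-3/(2d)}\,k^{(d-3)/(2d)}.\tag{11}$$
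The exponent of $k$ is nonnegative, and $k\le n^{1/(d-1)}$. Substituting this bound yields $\delta\le Cn^{-1/(d-1)}$. This completes the proof of (7). ∎

### A.5 Remaining Proofs

**Theorem 4.** The upper bounds are Theorem 1 for $d\le2$ and Theorem 2 for $d\ge3$. Both remain valid when $\beta$ is decreased. For the lower bound, suppose $N'\ge N/2$ classes are learned. The position noise is at least $(\beta/2)N'^{-1/d}$, so Theorem 3 applies to these classes. Also $M^\ast\ge1$. ∎

**Corollary 5.** The hypothesis and Theorem 3 give $n\asymp\gamma^{-(1-1/d)}$, with constants that now also depend on $K$. Hence $\delta\asymp n^{-1/(d-1)}\asymp\gamma^{1/d}$. For small $\gamma$, the first term of (9) is negligible, so $k\le Cn^{1/(d-1)}$. In the other direction, either $k^{d-1}\ge c_5n$ or (11) holds. Since $d>3$, both cases give $k\ge cn^{1/(d-1)}$. ∎

**Corollary 6.** The wire construction uses position noise only through the fact that each distance changes by at most $\eta$. It therefore tolerates movements in $\mathbb R^D$. For the lower bound, measure all volumes within the flat. A ball in $\mathbb R^D$ meets the flat in a ball of no larger radius, so Lemma 8 is unchanged. Lemma 9 and equations (9)–(11) do not involve the ambient dimension.

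For the second statement, the lower bound uses the normalization of the labels only through $\sum_{i,j}|Y_{ij}|\le M$. ∎

**Proposition 7.** Suppose two of the classes have all their label entries below $\gamma$. In every label, replace these two entries by their average. The labels remain probability vectors, and each entry changes by less than $\gamma/2$. By symmetry, the two classes now have equal scores everywhere, which is a contradiction. So at least $N-1$ classes have an entry of size at least $\gamma$. All the entries sum to $M$, so $M\ge\gamma(N-1)$. ∎
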